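# Minimax rates for errors-in-variables regression with Fourier-oscillating noises and unbounded design

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider pointwise errors-in-variables regression when the Fourier transform of the covariate noise has periodic zeros and the design satisfies no support or tail condition. The usual estimators of the regression function $m$ divide an estimate of $mf_X$ by an estimate of the design density $f_X$. We find the minimax rate of these two functions in every dimension. We then show that $m$ can be estimated polynomially faster than either of them exactly when the smoothness of the regression error lies below an explicit threshold. For Hölder exponents at most one, we obtain the minimax rate on both sides of that threshold. The faster rate is attained by a phase estimator, which converges even under some noises for which $f_X$ is not identifiable.

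**Keywords** Errors-in-variables · Fourier-oscillating noise · Minimax rate · Regression error · Strong convergence

## 1 Introduction

Suppose that we observe independent and identically distributed pairs $(W_j,Y_j)\in\mathbb R^d\times\mathbb R$, $j=1,\dots,n$, with
$$Y_j=m(X_j)+\varepsilon_j,\qquad W_j=X_j+\delta_j. \tag{1}$$
The variables $X_j,\delta_j,\varepsilon_j$ are mutually independent, with densities $f_X,f_\delta,f_\varepsilon$. The last two are known, $E\varepsilon_j=0$ and $E\varepsilon_j^2<\infty$. We ask how accurately $m$ can be estimated at a given point, which we take to be the origin.

Fan and Truong (1993) estimate $p:=mf_X$ and $f_X$ by deconvolution and take the quotient. If both functions have smoothness $s$, and $f_\delta^{ft}$ has no zeros and decays with order $\beta$, this gives the rate $n^{-s/(2s+2\beta+d)}$. Chichignoud et al. (2017) treat the multivariate adaptive problem.

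For uniform and many other noises, $f_\delta^{ft}$ vanishes periodically (Hall and Meister 2007). Delaigle and Meister (2011) handle these zeros by finite differences when $f_X$ has a left endpoint. Guo and Liu (2017a) prove strong consistency in $\mathbb R^d$ for compactly supported $f_X$ and point out that this condition is hard to remove; see Guo and Liu (2017b) for rates. For univariate density estimation, Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) replace support conditions by tail conditions. The latter paper leaves open the rate when no tail condition is imposed.

We impose neither kind of condition. Let $v$ be the multiplicity of the zeros, let $f_\varepsilon^{ft}$ decay with order $\gamma$, and put
$$\kappa_0=2+\frac{2\beta+d}{s},\qquad \rho=(v-1)\Big(1+\frac ds\Big),\qquad \gamma_*=\frac32+\rho. \tag{2}$$
Thus the Fan–Truong rate is $n^{-1/\kappa_0}$. Our main result, Theorem 6, has three parts.

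* For every $s>0$, the minimax rate of both $f_X(0)$ and $p(0)$ is $n^{-1/(\kappa_0+2\rho)}$.
* For every $s>0$, their quotient $m(0)$ can be estimated polynomially faster if and only if $\gamma<\gamma_*$.
* For $0<s\le1$, the minimax rate of $m(0)$ is
$$n^{-1/\kappa},\qquad \kappa=\kappa_0+\min\{2\rho,\ 2\gamma-3\}, \tag{3}$$
up to a logarithmic factor in the single case $\gamma=\gamma_*$.

For example, take $d=s=1$ and a triangular $\delta$. The Fan–Truong rate is $n^{-1/7}$, and the rate of $f_X(0)$ is $n^{-1/11}$. The rate of $m(0)$ is $n^{-1/11}$ for normal $\varepsilon$, $n^{-1/8}$ for Laplace $\varepsilon$, and $n^{-1/6}$ for uniform $\varepsilon$.

The mechanism is as follows. An incomplete inversion of the noise mixes the observations near the origin with a small proportion of those near other points of a lattice. A local mean needs this proportion to be as small as the desired error. The phase of $e^{\mathrm i\xi Y}$ at a high frequency $\xi$ only needs it to be a small constant.

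Reading a location from a characteristic function at high frequencies is a known idea for contaminated location models (Jin and Cai 2007; Kotekal and Gao 2024; Diakonikolas et al. 2026; Kalavasis et al. 2026). It is also known that irregular errors speed up regression when $\delta=0$ (Jirak et al. 2014). To our knowledge, neither idea has been used to overcome the zeros of $f_\delta^{ft}$.

Section 2 treats the quotient estimator and Sect. 3 the phase estimator. Section 4 proves the lower bounds and the main theorem. Section 5 describes what remains open.

We write $f^{ft}(t)=\int f(x)e^{\mathrm it\cdot x}\,dx$. The symbols $\lesssim,\gtrsim,\sim$ denote inequalities up to positive constants that depend only on the noise laws, the function class and fixed auxiliary choices. Let $Q=[-\frac12,\frac12]^d$, $K_h=h^{-d}K(\cdot/h)$, $\langle k\rangle=\prod_i(1+|k_i|)$, and $|t|_*=\operatorname{dist}(t,2\pi\mathbb Z)$ for real $t$. The space $C_c^\infty(Q)$ consists of the smooth functions on $\mathbb R^d$ supported in $Q$, and $H^\beta$ is the $L^2$-Sobolev space. Throughout, $\chi:\mathbb R\to[0,1]$ is smooth and even, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.

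## 2 Quotient estimators without compact support

The closest earlier result is Corollary 1 of Goldenshluger and Kim (2021).

**Theorem 1** *Let $d=1$ and let $\delta$ be a sum of $v$ independent copies of a centered uniform variable. Over a Hölder ball of densities of order $s$, the minimax root mean squared error for $f_X(0)$ is $\gtrsim n^{-s/(2vs+2v+1)}$. The same order is an upper bound under the additional condition $f_X(x)\le B/|x|$.*

Those authors were unable to remove the additional condition. We shall see that it cannot be removed for $v\ge2$, since the true order is $n^{-s/(2vs+4v-1)}$.

After rescaling the coordinates, we may take the period of the zeros to be $2\pi$. Our assumption on $\delta$ is the following.

**(D)** We have $f_\delta(x)\lesssim(1+|x|)^{-d-1}$. For some integers $v_i\ge0$ and reals $\alpha_i\ge1$,
$$f_\delta^{ft}(t)=G(t)\prod_{i=1}^d\Big(\frac{\sin(t_i/2)}{t_i/2}\Big)^{v_i},\qquad |G(t)|\sim\prod_{i=1}^d(1+|t_i|)^{v_i-\alpha_i},$$
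where $G$ is smooth and $|\partial^\mu G|\lesssim|G|$ for each multi-index $\mu$.

This covers noises whose coordinates are independent sums of standard uniform, Laplace and exponential variables. Put
$$\beta=\sum_i\alpha_i,\qquad v=\max\{1,v_1,\dots,v_d\},\qquad q=1+d/s,$$
and define $\kappa_0,\rho,\gamma_*$ by (2).

Let $\Omega$ be a closed cube centered at the origin. The class $\mathcal H=\mathcal H(s,A,\Omega)$ consists of all pairs $(m,f_X)$ such that
$$\|f_X\|_{C^s(\mathbb R^d)}\le A,\qquad f_X(0)\ge A^{-1},\qquad \|m\|_{C^s(\Omega)}\le A,\qquad Em^2(X)\le A^2.$$
Here $C^s$ is the Hölder space, with Lipschitz derivatives of order $s-1$ when $s$ is an integer. Define
$$R_n(m)=\inf_{\hat m}\sup_{\mathcal H}\big(E|\hat m-m(0)|^2\big)^{1/2},$$
and define $R_n(f_X)$ and $R_n(p)$ in the same way.

Let $\nabla_i$ be the backward difference with step one in the $i$th variable. As in Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021), we reduce deconvolution to inverting these differences. We truncate the inverse smoothly on a hyperbolic cross, using the device of Smolyak (1963).

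**Lemma 1** *For each $N\ge1$ there is a finitely supported real sequence $(c_k)_{k\in\mathbb Z^d}$ with $|c_k|\lesssim N^{v-1}$ such that $\nabla_1^{v_1}\cdots\nabla_d^{v_d}c=I_{\{0\}}+r$, where*
$$|r_k|\le C_0\min\{N^{-1},\langle k\rangle^{-1}\} \tag{4}$$
*and $C_0$ does not depend on $N$.*

*Proof* On $\mathbb Z$, let $u_i(k)=\binom{k+v_i-1}{v_i-1}I_{\{k\ge0\}}$ if $v_i\ge1$, and let $u_i=I_{\{0\}}$ if $v_i=0$. Then $\nabla^{v_i}u_i=I_{\{0\}}$. Put $\chi_0=\chi$ and $\chi_l(x)=\chi(2^{-l}x)-\chi(2^{1-l}x)$ for $l\ge1$. On the positive integers $u_i$ is zero or a polynomial of degree $v_i-1$, so
$$|u_i\chi_l|\lesssim2^{l(v-1)},\qquad |\nabla^{v_i}(u_i\chi_l)|\lesssim2^{-l}.$$
Both sequences vanish unless $1+|k|\sim2^l$.

For $l=(l_1,\dots,l_d)$ write $|l|=\sum_i l_i$, and set $c=\sum_{2^{|l|}\le N}\bigotimes_i(u_i\chi_{l_i})$. Since $\sum_{l\ge0}\chi_l=1$,
$$r=-\sum_{2^{|l|}>N}\bigotimes_i\nabla^{v_i}(u_i\chi_{l_i}).$$
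At a given $k$, a bounded number of indices $l$ contribute to either sum, and each has $2^{|l|}\sim\langle k\rangle$. Both bounds follow. □

**Lemma 2** *Under (D), for each $N\ge1$ there is a Fourier multiplier $D_N$, preserving real functions, such that for all $\Psi\in C_c^\infty(Q)$ and $x\in\mathbb R^d$,*
$$E(D_N\Psi)(x+\delta)=\Psi(x)+\sum_kr_k\Psi(x-k), \tag{5}$$
$$E|(D_N\Psi)(x+\delta)|^2\lesssim N^{2v-2}\|\Psi\|_{H^\beta}^2. \tag{6}$$

*Proof* The function
$$M(t)=\frac{\prod_i(1-e^{\mathrm it_i})^{v_i}}{f_\delta^{ft}(-t)}=\frac{\prod_i(-\mathrm it_ie^{\mathrm it_i/2})^{v_i}}{G(-t)}$$
is smooth, $M(-t)=\overline{M(t)}$, and $|\partial^\mu M(t)|\lesssim(1+|t|)^\beta$ for every $\mu$. Define a Schwartz function $L$ by $L^{ft}=M\Psi^{ft}$, and put $D_N\Psi=\sum_kc_kL(\cdot-k)$. Taking Fourier transforms shows that $EL(x+\delta)=\nabla_1^{v_1}\cdots\nabla_d^{v_d}\Psi(x)$. Lemma 1 then gives (5).

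By the Cauchy–Schwarz inequality,
$$|D_N\Psi(w)|^2\lesssim N^{2v-2}\sum_k|L(w-k)|^2(1+|w-k|)^{2d}.$$
Since $\sup_w\sum_kf_\delta(w+k)<\infty$, the left side of (6) is at most a constant times
$$N^{2v-2}\int|L(w)|^2(1+|w|)^{2d}dw\lesssim N^{2v-2}\sum_{|\mu|\le d}\|x^\mu\Psi\|_{H^\beta}^2\lesssim N^{2v-2}\|\Psi\|^2_{H^\beta}.$$
The last step uses the support of $\Psi$. □

**Lemma 3** *If $r$ satisfies (4) and $q_1>q$, then uniformly over $\mathcal H$,*
$$\sup_x\sum_k|r_k|f_X(x+k)\lesssim N^{-1/q_1}.$$

*Proof* Choose $K\in C_c^\infty(Q)$ with integral one and vanishing moments of orders $1\le|\mu|<s$. Comparing $f_X$ with $K_h*f_X$ gives
$$f_X(x)\lesssim h^s+h^{-d}P(X\in x+Q),\qquad 0<h\le1.$$
Optimizing in $h$ yields $f_X^q(x)\lesssim P(X\in x+Q)$. Hence $\sum_kf_X^q(x+k)\lesssim1$. By (4), $|r_k|\le C_0N^{-1/q_1}\langle k\rangle^{-(1-1/q_1)}$, and the last factor belongs to $\ell^{q/(q-1)}(\mathbb Z^d)$. Hölder's inequality finishes the proof. □

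With the same kernel $K$, put $h=n^{-1/[s(\kappa_0+2\rho)]}$ and $N=h^{-s-d}$, and define
$$f_n=\frac1n\sum_{j=1}^nD_NK_h(W_j),\qquad p_n=\frac1n\sum_{j=1}^nY_jD_NK_h(W_j),\qquad \tilde m_n=\frac{p_n}{\max\{f_n,A^{-1}\}}.$$

**Theorem 2** *Under (D), for every $s>0$, the root mean squared errors of $f_n,p_n,\tilde m_n$ as estimators of $f_X(0),p(0),m(0)$ are $\lesssim n^{-1/(\kappa_0+2\rho)}$, uniformly over $\mathcal H$.*

*Proof* For large $n$ we have $hQ\subset\Omega$. The functions $K_h(\cdot-k)$ have disjoint supports, so (4) and (5) give
$$|Ep_n-p(0)|\lesssim h^s+N^{-1}h^{-d}\|p\|_1\lesssim h^s.$$
Conditioning on $(X,Y)$ and using (6), we get
$$\operatorname{Var}p_n\lesssim n^{-1}N^{2v-2}h^{-2\beta-d}EY^2\lesssim h^{2s}.$$
The same bounds hold for $f_n$. Finally,
$$|\tilde m_n-m(0)|\le A|p_n-p(0)|+A|m(0)|\,|f_n-f_X(0)|. \qquad\square$$

## 3 Convergence rates for phase estimators

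We now exploit the law of the regression error. Assume the following for some $\gamma\ge1$.

**(E1)** The density $f_\varepsilon$ is bounded, and $\int_\tau^{2\tau}|f_\varepsilon^{ft}(\xi)|^2d\xi\gtrsim\tau(1+\tau)^{-2\gamma}$ for all $\tau>0$.

This allows $f_\varepsilon^{ft}$ to have zeros. It holds for uniform errors with $\gamma=1$, for Laplace errors with $\gamma=2$, and for centered Gamma errors of shape $\gamma$.

In this section $K\in C_c^\infty(Q)$ is nonnegative with integral one, and $q_1>q$ is fixed. Let $Z(z)=(z^\mu)_{|\mu|<s}$ and $\zeta=\max_Q|Z|$. For a real polynomial $P$ of degree less than $s$, define the vector $[P]_h$ by $P(hz)=[P]_h\cdot Z(z)$. Its Euclidean norm is at least $|P(0)|$ and is nondecreasing in $h$. Let $P^*$ be the Taylor polynomial of $m$ at the origin of degree less than $s$. Fix $b_0\ge1$ such that $|[P^*]_1|\le b_0$ throughout $\mathcal H$.

Given $h,\tau,N$, put
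$$\omega(\xi)=\frac{\overline{f_\varepsilon^{ft}(\xi)}}{\int_\tau^{2\tau}|f_\varepsilon^{ft}|^2},\qquad \Psi_{P,\xi}(x)=K_h(x)Z(x/h)e^{-\mathrm i\xi P(x)},$$
and define the vector
$$S(P)=\frac1{n\tau}\operatorname{Im}\sum_{j=1}^n\int_\tau^{2\tau}\omega(\xi)e^{\mathrm i\xi Y_j}(D_N\Psi_{P,\xi})(W_j)\,d\xi. \tag{7}$$

**Lemma 4** *Assume (E1) and (4)–(6). There are positive constants $\bar h\le1$, $c_1\le c_2$ and $C_1$, depending only on $\mathcal H,K,q_1,C_0$, with the following properties. Let*
$$h\le\bar h,\qquad b\le b_0,\qquad (2\zeta b_0)^{-1}\le\tau\le(2\zeta b)^{-1},\qquad \mathcal B=\{P:|[P^*-P]_h|\le b\}.$$
*For each $P\in\mathcal B$ there is a symmetric matrix $H$ with eigenvalues in $[c_1,c_2]$ such that*
$$|ES(P)-H[P^*-P]_h|\le C_1\big(h^s+\tau^{-1}N^{-1/q_1}\big). \tag{8}$$
*Moreover,*
$$E\sup_{P\in\mathcal B}|S(P)-ES(P)|^2\lesssim n^{-1}\tau^{2\gamma-3}N^{2v-2}h^{-d}(h^{-1}+\tau)^{2\beta}. \tag{9}$$

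*Proof* The function $\omega f_\varepsilon^{ft}$ is a probability density on $[\tau,2\tau]$. Therefore
$$\Phi(y):=\tau^{-1}\int_\tau^{2\tau}\omega(\xi)f_\varepsilon^{ft}(\xi)\sin(\xi y)\,d\xi$$
satisfies $|\Phi'|\le2$, and $\frac12\le\Phi(y)/y\le2$ for $|y|\le1/(2\tau)$. By independence, (5) and Lemma 3,
$$ES(P)=\int K(z)Z(z)\,\Phi\big((m-P)(hz)\big)f_X(hz)\,dz+O\big(\tau^{-1}N^{-1/q_1}\big).$$
The bound on the remainder uses only $|e^{\mathrm i\xi m}|=1$, so it holds whatever the values of $m$ outside $\Omega$.

Choose $\bar h$ so that $\bar hQ\subset\Omega$ and $f_X\ge1/(2A)$ on $\bar hQ$. With $u=[P^*-P]_h$ and $z\in Q$, we have $(m-P)(hz)=u\cdot Z(z)+O(h^s)$ and $|u\cdot Z(z)|\le1/(2\tau)$. Thus (8) holds with
$$H=\int K(z)Z(z)Z(z)^T\,\frac{\Phi(u\cdot Z(z))}{u\cdot Z(z)}\,f_X(hz)\,dz.$$
The eigenvalue bounds follow because $\int KZZ^T$ is positive definite.

For (9), first fix $P\in\mathcal B$. The nonconstant coefficients of $z\mapsto\xi P(hz)$ are $O(\tau h+\tau b)=O(1+\tau h)$. Differentiating, and interpolating between integer Sobolev norms, gives
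$$\|\Psi_{P,\xi}\|_{H^\beta}^2\lesssim h^{-d}(h^{-1}+\tau)^{2\beta}. \tag{10}$$
Given $(X,\delta)$, the density of $Y$ is bounded by $\|f_\varepsilon\|_\infty$. Plancherel's identity therefore yields
$$E\Big|\int_\tau^{2\tau}\omega(\xi)e^{\mathrm i\xi Y}D_N\Psi_{P,\xi}(W)\,d\xi\Big|^2\le2\pi\|f_\varepsilon\|_\infty\int_\tau^{2\tau}|\omega(\xi)|^2E|D_N\Psi_{P,\xi}(W)|^2d\xi.$$
By (E1), $\int_\tau^{2\tau}|\omega|^2\lesssim\tau^{2\gamma-1}$. Together with (6) and (10), this bounds $E|S(P)-ES(P)|^2$ by the right side of (9).

Now parametrize $\mathcal B$ by $[P]_h=[P^*]_h+by$ with $|y|\le1$. Each differentiation in $y$ multiplies $\Psi_{P,\xi}$ by a factor $-\mathrm i\xi b(x/h)^\mu$, and $\xi b\le1$. Hence (10), and with it the variance bound, holds for every fixed $y$-derivative. The Sobolev embedding on the unit ball bounds the squared supremum by the integrated squares of finitely many derivatives. Taking expectations proves (9). □

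We refine a polynomial fit using higher and higher frequencies. Fix $\theta\in(0,1]$, put $\lambda=1-c_1/(2c_2)$, and choose $0<\eta\le\bar h$ with $C_1(\eta^s+\eta)\le c_1/4$. For $k\ge0$, set
$$b_k=b_0\lambda^k,\qquad h_k=\eta\lambda^{k/s},\qquad \tau_k=(2\zeta b_0)^{-1}\lambda^{-k\theta},\qquad N_k=(\eta\tau_kb_k)^{-q_1}.$$
Let $S_k$ and $\mathcal B_k$ correspond to these values. Start from $P_0=0$ and define
$$[P_{k+1}]_{h_k}=[P_k]_{h_k}+c_2^{-1}S_k(P_k)\,I_{\{|S_k(P_k)|\le2c_2b_k\}},\qquad \hat m_n=\lim_{k\to\infty}P_k(0). \tag{11}$$
The limit exists because $|P_{k+1}(0)-P_k(0)|\le2b_k$. Stopping after $O(\log n)$ steps changes it by only $O(1/n)$.

**Theorem 3** *Assume (D) and (E1), let $s>0$, and put*
$$\kappa_\theta^\circ=2+\frac ds+2\beta\max\Big\{\frac1s,\theta\Big\}+(2\gamma-3)\theta+2(v-1)q_1(1-\theta).$$
*Then $\sup_{\mathcal H}E|\hat m_n-m(0)|^2\lesssim n^{-2/\kappa_\theta^\circ}$. For each member of $\mathcal H$,*
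$$|\hat m_n-m(0)|=O\big((n^{-1}\log^2n)^{1/\kappa_\theta^\circ}\big)\quad\text{almost surely}.$$

*Proof* Write $\kappa^\circ=\kappa_\theta^\circ$. Since $\beta,\gamma\ge1$, we have $\kappa^\circ>2$. Let $\mathcal E_k$ be the event $\sup_{\mathcal B_k}|S_k-ES_k|\le c_1b_k/4$. By (9) and Markov's inequality,
$$P(\mathcal E_k^c)\lesssim n^{-1}b_k^{-\kappa^\circ}. \tag{12}$$

Suppose that $P_k\in\mathcal B_k$ and $\mathcal E_k$ occurs, and put $u=[P^*-P_k]_{h_k}$. The choice of $\eta$ makes the right side of (8) at most $c_1b_k/4$. Thus $S_k(P_k)=Hu+e$ with $|e|\le c_1b_k/2$. In particular, the indicator in (11) equals one, and
$$|[P^*-P_{k+1}]_{h_{k+1}}|\le|u-c_2^{-1}(Hu+e)|\le\Big(1-\frac{c_1}{c_2}\Big)b_k+\frac{c_1}{2c_2}b_k=b_{k+1}.$$
So $P_{k+1}\in\mathcal B_{k+1}$.

We have $P_0\in\mathcal B_0$. If $\mathcal E_0,\dots,\mathcal E_{k-1}$ all occur, it follows that
$$|\hat m_n-m(0)|\le b_k+2\sum_{l\ge k}b_l\lesssim b_k. \tag{13}$$
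Applying (13) at the first event that fails, and then (12), gives
$$E|\hat m_n-m(0)|^2\lesssim\sum_kb_k^2\min\{1,n^{-1}b_k^{-\kappa^\circ}\}\lesssim n^{-2/\kappa^\circ}.$$

The parameters of step $k$ do not depend on $n$, so $n\sup_{\mathcal B_k}|S_k-ES_k|$ is a submartingale in $n$. By Doob's inequality, the probability that $\mathcal E_k$ fails for some $n\in[2^l,2^{l+1}]$ is $\lesssim2^{-l}b_k^{-\kappa^\circ}$. The sum over all $k$ with $b_k^{\kappa^\circ}\ge l^22^{-l}$ is $\lesssim l^{-2}$. The Borel–Cantelli lemma and (13) give the almost sure rate. □

**Remark 1** No moment of $Y$ was used. The weight $\omega$ only needs to satisfy $\omega f_\varepsilon^{ft}\ge0$, $\int\omega f_\varepsilon^{ft}\sim1$ and $\int|\omega|^2\lesssim\tau^{2\gamma-1}$. If $f_\varepsilon^{ft}$ is positive and comparable to $(1+|\xi|)^{-\gamma}$ with known constants, one may take $\omega=\tau^{\gamma-1}$. The exact law of $\varepsilon$ is then unnecessary.

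For $\theta=1$, the number $N_k$ does not depend on $k$. This lets us discard a fixed neighborhood of the zeros altogether.

**Theorem 4** *There is $\varrho>0$, depending only on $\mathcal H$, with the following property. Assume (E1), let $f_\delta$ be bounded, and suppose that for some $\beta\ge1$,*
$$|f_\delta^{ft}(t)|\gtrsim(1+|t|)^{-\beta}\qquad\text{whenever }\min_i|t_i|_*\ge\varrho. \tag{14}$$
*Then there is an estimator satisfying both conclusions of Theorem 3 with $\theta=1$.*

*Proof* For $N\ge1$, the periodic function $\phi_N(t)=\sum_{l\in\mathbb Z}\chi(N(t-2\pi l))$ has Fourier coefficients $(2\pi N)^{-1}\chi^{ft}(k/N)=O(\min\{N^{-1},(1+|k|)^{-1}\})$. Hence
$$\prod_i(1-\phi_N(t_i))=1+\sum_kr_ke^{\mathrm ik\cdot t},$$
where $r$ is summable and satisfies (4) with $C_0$ depending only on $d$ and $\chi$. With $K$ and $q_1$ fixed, the common value $N=(\eta/(2\zeta))^{-q_1}$ of the $N_k$ therefore depends only on $\mathcal H$. Put $\varrho=1/N$ and
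$$(D_N\Psi)^{ft}(t)=\Psi^{ft}(t)\prod_i(1-\phi_N(t_i))\Big/f_\delta^{ft}(-t),$$
with the value zero wherever the product vanishes. Fourier inversion gives (5). By (14),
$$E|D_N\Psi(x+\delta)|^2\le\|f_\delta\|_\infty\|D_N\Psi\|_2^2\lesssim\|\Psi\|_{H^\beta}^2,$$
which is (6) for this fixed $N$. Lemma 4 and the proof of Theorem 3 now apply. □

Condition (14) follows from the noise condition (42) of Guo and Liu (2017a), for any multiplicities. It also allows whole intervals of zeros.

**Example 1** Let $d=1$, and let $g$ be the average of the standard Laplace and Cauchy densities. For a large integer $l$, define
$$f_\delta^{ft}(t)=g^{ft}(t)\big[1-\chi(2(t-2\pi l)/\varrho)-\chi(2(t+2\pi l)/\varrho)\big].$$
Two integrations by parts show that $|f_\delta-g|\lesssim l^{-2}(1+x^2)^{-1}$. So $f_\delta$ is a bounded probability density, and (14) holds with $\beta=2$.

Take $m\equiv1$ and a Cauchy design. Add to $f_X$ a small real Schwartz function that is nonzero at the origin and has its spectrum in the two gaps. The law of the data does not change. For large $A$, therefore, neither $f_X(0)$ nor $p(0)$ is identifiable in $\mathcal H$. Under (E1), Theorem 4 still estimates $m(0)$ at a polynomial rate, uniformly over $\mathcal H$.

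## 4 Lower bounds and optimality

We use the following counterpart of (E1), again with $\gamma\ge1$.

**(E2)** The function $f_\varepsilon^{ft}$ and its first two derivatives are $O((1+|\xi|)^{-\gamma})$.

The examples listed after (E1) satisfy (E2) with the same $\gamma$. Normal errors satisfy it for every $\gamma$. We also assume
$$\sup_wP(\delta\in w+\Omega)<1. \tag{15}$$
This holds for all small $\Omega$, and for every $\Omega$ if $\delta$ is unbounded.

Order the coordinates so that $v_1=\max_iv_i$, and fix an integer $\ell\ge1+\max\{v,\alpha_1,\dots,\alpha_d\}$. The Prouhet–Thue–Morse signs $\sigma_\iota=\pm1$, indexed by $\iota\in\{0,\dots,2^\ell-1\}^d$, are defined by
$$\sum_\iota\sigma_\iota e^{\mathrm i\iota\cdot t}=\prod_{i=1}^d\Sigma(t_i),\qquad \Sigma(t)=\prod_{l=0}^{\ell-1}(1-e^{\mathrm i2^lt}).$$
Let $e_1$ be the first unit vector. For small $h$, $N\ge1$, and $\phi$ supported in $hQ$, put
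$$T_N\phi(x)=\sum_{k\in\mathbb Z}\sum_\iota\chi(k/N)\sigma_\iota\,\phi(x-ke_1-h\iota),\qquad \Lambda_N(x)=\frac{1}{N(1+x_1^2/N^2)}\prod_{i\ge2}\frac1{1+x_i^2}.$$

**Lemma 5** *Assume (D), and let $N$ be bounded if $v=1$. Then*
$$\int\frac{|T_N\phi*f_\delta|^2}{\Lambda_N}\lesssim h^{2\beta}N^{2-2v}\|\phi\|_2^2.$$

*Proof* The Fourier transform of $T_N\phi*f_\delta$ is $\Xi\phi^{ft}$, where
$$\Xi(t)=C_N(t_1)f_\delta^{ft}(t)\prod_i\Sigma(ht_i),\qquad C_N(t)=\sum_k\chi(k/N)e^{\mathrm ikt}.$$
Poisson summation gives $|C_N(t)|+N^{-1}|C_N'(t)|\lesssim N(1+N|t|_*)^{-v-1}$.

Both $\Sigma(ht)$ and its derivative in $t$ are bounded by a constant times
$$\min\{1,h|t|\}^{\ell-1}\lesssim h^{\alpha_i}|t|^{v_i}(1+|t|)^{\alpha_i-v_i}.$$
For $l=0,1$, the $l$th derivative of $(\sin(t/2)/(t/2))^{v_i}$ is $O(|t|^{-v_i}|t|_*^{(v_i-l)_+})$. By (D), for $\mu\in\{0,1\}^d$,
$$\Big|\partial^\mu\Big[f_\delta^{ft}(t)\prod_i\Sigma(ht_i)\Big]\Big|\lesssim h^\beta|t_1|_*^{(v_1-\mu_1)_+}.$$
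Either $v_1=v$ or $N$ is bounded. In both cases we obtain
$$N^{-\mu_1}|\partial^\mu\Xi(t)|\lesssim h^\beta N^{1-v}(1+N|t_1|_*)^{-1}.$$

Now $1/\Lambda_N(x)=N\sum_{\mu\in\{0,1\}^d}N^{-2\mu_1}x^{2\mu}$. By Plancherel's identity and the Leibniz rule, the integral in the lemma is at most a constant times
$$h^{2\beta}N^{3-2v}\sum_{\mu\in\{0,1\}^d}\int\frac{|(x^\mu\phi)^{ft}(t)|^2}{(1+N|t_1|_*)^2}\,dt. \tag{16}$$
If $g$ is supported in $Q$, Parseval's identity for Fourier series gives
$$\sum_{k\in\mathbb Z}\int_{\mathbb R^{d-1}}|g^{ft}(t_1+2\pi k,t')|^2dt'=(2\pi)^{d-1}\|g\|_2^2\qquad\text{for every }t_1.$$
Each integral in (16) is therefore $\lesssim N^{-1}\|\phi\|_2^2$. □

Next we split a change in the response into frequency bands. Write $\Delta_z$ for the unit mass at $z$, and let $b=2^{-J}$ with $J\ge1$. Choose a real smooth $\varphi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil+2$. With $\varphi_j=2^j\varphi(2^j\cdot)$, define signed measures
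$$\nu_0=\varphi_0,\qquad \nu_j=\varphi_j-\varphi_{j-1}\quad(0<j<J),\qquad \nu_J=\Delta_0-\varphi_{J-1}.$$
They add up to $\Delta_0$. Put $g_j=\nu_j*f_\varepsilon$.

**Lemma 6** *Under (E2), for $|z|\le b$ and $0\le j\le J$,*
$$\|(\Delta_z-\Delta_{-z})*\nu_j\|_{TV}\lesssim2^jb,\qquad \int|g_j(y-z)-g_j(y+z)|^2(1+y^2)^2dy\lesssim b^22^{j(3-2\gamma)}.$$

*Proof* The first bound follows from $\|\varphi_j'\|_1\lesssim2^j$ when $j<J$, and from $2^Jb=1$ when $j=J$.

For the second, the relevant Fourier transform is $2\mathrm i\sin(z\xi)\nu_j^{ft}(\xi)f_\varepsilon^{ft}(\xi)$. The following bounds hold for each factor together with its first two derivatives. The sine is $O(\min\{1,b(1+|\xi|)\})$. For $|\xi|\le2^j$, $\nu_j^{ft}$ is $O(2^{-j\gamma}(1+|\xi|)^\gamma)$. For $|\xi|>2^j$, it is $O(2^j/|\xi|)$ if $j<J$ and $O(1)$ if $j=J$.

By (E2), the product and its first two derivatives are thus $O(b2^j(2^j+|\xi|)^{-\gamma})$. Plancherel's identity gives the claim. □

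**Theorem 5** *Assume (D) and (15), let $s>0$, and let $A$ be sufficiently large. Then*
$$R_n(f_X),\ R_n(p)\gtrsim n^{-1/(\kappa_0+2\rho)}.$$
*If (E2) also holds and $\kappa$ is given by (3), then $R_n(m)\gtrsim n^{-1/\kappa}$ for $\gamma\ne\gamma_*$, and $R_n(m)\gtrsim(n\log^{2v+1}n)^{-1/\kappa}$ for $\gamma=\gamma_*$.*

*Proof* We begin with $m$. The plan is to perturb it near the origin and to repeat each frequency band of the perturbation along the lattice, as far as the total mass permits.

*Step 1: parameters.* Since $f_\delta$ is bounded, (15) persists for a slightly larger cube. Choose closed centered cubes with $\Omega\subset\Omega_1\subset\operatorname{int}\Omega_2$, such that $\Omega_2$ satisfies (15) and all its lattice points are interior to $\Omega_1$. Fix $R\ge1$ with $\Omega_2\subset[-R,R]^d$.

For large $J$, let $b=2^{-J}$ and $h=b^{1/s}$. For $0\le j\le J$, put
$$a_j=\begin{cases}2^{-j(\gamma-\gamma_*)/v},&\gamma>\gamma_*,\\ (J+1)^{-1},&\gamma=\gamma_*,\\ 2^{-(J-j)(\gamma_*-\gamma)/v},&\gamma<\gamma_*,\end{cases}\qquad N_j=R+(v-1)a_j(2^jb)^{-q}.$$
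Then
$$\sum_ja_j\lesssim1,\qquad \sum_jN_j(2^jb)^q\lesssim1,\qquad N_j^{1-v}\lesssim a_j^{1-v}(2^jb)^\rho. \tag{17}$$

*Step 2: the perturbation.* Take $\psi\in C_c^\infty(Q)$ with $0\le\psi\le1$ and $\psi(0)=1$, and put $\psi_*(x)=b\psi(x/h)$. Define signed measures on $\mathbb R$ by
$$V_x=\Delta_{\psi_*(x)}-\Delta_{-\psi_*(x)},\qquad U_x=\sum_{j=0}^J\big[T_{N_j}(V_\cdot*\nu_j)\big](x),$$
where $T_{N_j}$ acts on the variable $x$. Each $U_x$ has total mass zero and is supported in $[-2,2]$. It vanishes unless $x$ lies in one of the disjoint blocks $B_k=ke_1+2^{\ell+1}hQ$. By Lemma 6, for $x\in B_k$,
$$\|U_x\|_{TV}\le C_2\eta_k,\qquad \eta_k:=\max\{2^jb:2N_j\ge|k|\}, \tag{18}$$
with $\max\emptyset=0$.

Every block meeting $\Omega_2$ lies in $\Omega_1$ and has $|k|\le R$. For such a block, $\chi(k/N_j)=1$ for all $j$, so the bands add up. Hence
$$U_x=\Delta_{m_0(x)}-\Delta_{-m_0(x)}\quad(x\in\Omega_2),\qquad m_0:=T_R\psi_*. \tag{19}$$
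Here $\|m_0\|_{C^s}\lesssim1$, $m_0(0)=b$, and $m_0=0$ on $\Omega_2\setminus\Omega_1$.

*Step 3: the design.* Put
$$F(x)=\sum_{k:\eta_k>0}\eta_k\prod_{i=1}^d\chi\Big(\frac{(x-ke_1)_i}{2^\ell\eta_k^{1/s}}\Big),\qquad \Lambda=\sum_ja_j\Lambda_{N_j}.$$
Each nonzero $\eta_k$ lies in $[b,1]$. So $F\ge\eta_k$ on $B_k$, and the terms of $F$ have bounded overlap and bounded $C^s$ norms. By (17),
$$\int F\lesssim\sum_k\eta_k^q\lesssim\sum_jN_j(2^jb)^q\lesssim1.$$
The integral and the $C^s$ norm of $\Lambda$ are also bounded.

Let $\phi_0$ be a fixed smooth function with values in $[0,1]$, equal to one on $\Omega_1$ and to zero outside $\Omega_2$. Define the probability density
$$f=c_0\big[\phi_0+(1-\phi_0)(C_2F+\Lambda)\big]. \tag{20}$$
Its normalizing constant satisfies $c_0\sim1$. Thus $\|f\|_{C^s}\lesssim1$ and $f(0)\sim1$.

*Step 4: two joint laws.* Let $\Gamma$ be the probability law with density proportional to $(1+y^2)^{-2}$. We define two laws $\Pi_\pm$ for a pair $(X,Y^*)$. Under both, $X$ has density $f$. Given $X=x\in\Omega_2$, we set $Y^*=\pm m_0(x)$. Given $X=x\notin\Omega_2$, the law of $Y^*$ is
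$$\frac{c_0U_x^\pm+\big(f(x)-c_0U_x^+(\mathbb R)\big)\Gamma}{f(x)},$$
where $U_x^\pm$ are the positive and negative parts of $U_x$. They have equal masses. By (18) and (20), the coefficient of $\Gamma$ in the numerator is at least $c_0\Lambda(x)$. So these are probability laws, with $E(Y^*)^2\lesssim1$. Using (19) on $\Omega_2$, we have
$$\Pi_+-\Pi_-=c_0U_x(dy)\,dx.$$

Let $\pi_\pm$ be the densities of $(X+\delta,Y^*+\varepsilon)$. By (15) for $\Omega_2$, there is $R_1$ such that $P(|\delta|\le R_1,\ w-\delta\notin\Omega_2)\gtrsim1$ uniformly in $w$. Also $\Lambda(w-x)\gtrsim\Lambda(w)$ for $|x|\le R_1$, and $\Gamma*f_\varepsilon(y)\gtrsim(1+y^2)^{-2}$. Hence
$$\pi_-(w,y)\gtrsim\Lambda(w)(1+y^2)^{-2}. \tag{21}$$
On the other hand,
$$(\pi_+-\pi_-)(\cdot,y)=c_0\sum_j(T_{N_j}\phi_{j,y})*f_\delta,\qquad \phi_{j,y}(x)=g_j(y-\psi_*(x))-g_j(y+\psi_*(x)).$$
The function $\phi_{j,y}$ is supported in $hQ$, and Lemma 6 gives
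$$\int\|\phi_{j,y}\|_2^2(1+y^2)^2dy\lesssim h^db^22^{j(3-2\gamma)}.$$

Let $\mathcal D^2=\iint(\pi_+-\pi_-)^2/\pi_-$. We apply (21) and Minkowski's inequality, and use $\Lambda\ge a_j\Lambda_{N_j}$ in the $j$th term. Lemma 5 and (17) then give
$$\mathcal D\lesssim bh^{\beta+d/2}\sum_ja_j^{-1/2}N_j^{1-v}2^{j(3/2-\gamma)}\lesssim b^{\kappa_0/2+\rho}\sum_{j=0}^Ja_j^{1/2-v}2^{j(\gamma_*-\gamma)}.$$
The last sum is $O(1)$ for $\gamma>\gamma_*$, $O(J^{v+1/2})$ for $\gamma=\gamma_*$, and $O(b^{\gamma-\gamma_*})$ for $\gamma<\gamma_*$. Therefore $\mathcal D^2\lesssim b^\kappa$, with an additional factor $J^{2v+1}$ when $\gamma=\gamma_*$.

Choose the least $J$ for which this bound, including its constant, is at most $1/(8n)$. Then $b$ has the order claimed in the theorem. The two $n$-fold product laws are at total variation distance at most $\frac12(e^{1/8}-1)^{1/2}<\frac14$.

*Step 5: returning to model (1).* It remains to replace $Y^*$ by a function of $X$. Partition $\mathbb R^d\setminus\Omega_2$ into boxes of diameter at most $r_0$. On each box, choose a measurable $m_\pm$ so that $m_\pm(X)$ and $Y^*$ have the same conditional law given that $X$ lies in the box. This is possible because the law of $X$ has no atoms. On $\Omega_2$, put $m_\pm=\pm m_0$. Then $Em_\pm^2(X)=E(Y^*)^2$, so $(m_\pm,f)\in\mathcal H$ once $A$ exceeds a constant independent of $n$.

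Let $\bar X$ be the center of the box containing $X$, with $\bar X=X$ on $\Omega_2$. The pairs $(\bar X,m_\pm(X))$ and $(\bar X,Y^*)$ have the same law under $\Pi_\pm$. In either model, replacing $X+\delta$ by $\bar X+\delta$ changes the law of one observation by at most
$$\sup_{|x|\le r_0}\|f_\delta(\cdot-x)-f_\delta\|_1$$
in total variation. This tends to zero with $r_0$.

For small enough $r_0=r_0(n)$, the samples from (1) under $(m_+,f)$ and $(m_-,f)$ are therefore at distance at most $\frac12$. Since $m_+(0)-m_-(0)=2b$, Le Cam's two-point bound (Tsybakov 2009, Chap. 2) gives $R_n(m)\gtrsim b$.

*Step 6: the density.* Take $m\equiv1$, so that $p=f_X$ and $Y$ carries no information. Put $N=R+(v-1)b^{-q}$. Construct $f$ as in (20), now with $C_2=1$, $\Lambda=\Lambda_N$ and $\eta_k=bI_{\{|k|\le2N\}}$. Let
$$f_\pm=f\pm c_0T_N\psi_*.$$
These functions are nonnegative, and they integrate to one because $\sum_\iota\sigma_\iota=0$. They have bounded $C^s$ norms, satisfy $f_\pm(0)=c_0(1\pm b)$, and are at least $c_0\Lambda_N$ outside $\Omega_2$. As in (21), $f_-*f_\delta\gtrsim\Lambda_N$. By Lemma 5, the chi-square divergence between the two laws of $W$ is
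$$\lesssim b^2h^{2\beta+d}N^{2-2v}\lesssim b^{\kappa_0+2\rho}.$$
The two-point bound completes the proof. □

We can now state the main result.

**Theorem 6** *Consider model (1) under (D), (E1), (E2) and (15), with $A$ sufficiently large. For all $d\ge1$ and $s>0$, the following hold.*

*(i) $R_n(f_X)\sim R_n(p)\sim n^{-1/(\kappa_0+2\rho)}$.*

*(ii) If $\gamma>\gamma_*$, then $R_n(m)\sim n^{-1/(\kappa_0+2\rho)}$. If $\gamma=\gamma_*$, the same holds up to a power of $\log n$.*

*(iii) If $\gamma<\gamma_*$, then $R_n(m)\lesssim n^{-c}R_n(f_X)$ for some $c>0$. If in addition $s\le1$, then*
$$R_n(m)\sim n^{-s/[(2\gamma-1)s+2\beta+d]},$$
*whatever the multiplicity of the zeros.*

*Part (i) needs neither (E1) nor (E2). Part (ii) does not need (E1), so it covers normal errors.*

*Proof* Parts (i) and (ii) follow from Theorems 2 and 5. For (iii) with $s\le1$, take $\theta=1$ in Theorem 3. Then $\kappa_1^\circ=\kappa_0+2\gamma-3$, which matches Theorem 5. For $s>1$, take $\theta=1/s$. As $q_1\downarrow q$,
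$$\kappa_{1/s}^\circ\longrightarrow\kappa_0+2\rho-\frac{2(\gamma_*-\gamma)}s<\kappa_0+2\rho.$$
So any $q_1$ close enough to $q$ gives a polynomial improvement. □

**Remark 2** In the setting of Theorem 1 we have $d=1$ and $\beta=v$, so $s(\kappa_0+2\rho)=2vs+4v-1$. The upper bound for $f_n$ does not use $f_X(0)\ge A^{-1}$. Thus part (i) answers the question of Goldenshluger and Kim (2021): without a tail condition, their lower bound is sharp only for $v=1$.

## 5 Concluding remarks

Theorems 2 and 5 give the cost of dropping compact support for the numerator and denominator of the classical estimator. There is no cost for simple zeros, and there is a polynomial cost for multiple ones. Theorem 6 shows that the regression function pays the same polynomial cost exactly when $\gamma\ge\gamma_*$. Below that threshold, no analysis that bounds the errors for $p$ and $f_X$ separately can reach the minimax rate. Example 1 shows that $m(0)$ may be estimable even when these two quantities are not identifiable.

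For $s\le1$ and $\gamma<3/2$, the rate (3) is faster than the Fan–Truong rate. This does not contradict their lower bound, whose class does not fix an irregular law for an independent regression error.

We have not determined the exact rate when both $s>1$ and $\gamma<\gamma_*$. Writing rates as $n^{-1/\kappa}$, our lower bound in that case has $\kappa=\kappa_0+2\gamma-3$. Theorem 3 attains every $\kappa$ larger than
$$\kappa_0+\frac{2\gamma-3}s+2\Big(1-\frac1s\Big)\min\Big\{\rho,\ \beta+\gamma-\frac32\Big\}.$$
The gap comes from the slope of $m$, which makes $e^{\mathrm i\xi m(x)}$ oscillate within the kernel window once $\xi>1/h$.

Finally, our lower bound uses regression functions that are irregular outside $\Omega$, and the rate may improve if $m$ is smooth on all of $\mathbb R^d$. That question remains open, as do the logarithmic factor at $\gamma=\gamma_*$ and adaptation to unknown $s$.
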